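\documentclass[10pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{Verifying Fairness of Quantum Tree Models: Easy with Bit Wires,
coQMA-Complete with Trit or Qubit Wires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Guan, Fang and Ying reduced the fairness of a quantum decision model to its
Lipschitz constant $K^*$, taken over all input states, and computed this
constant with tensor networks. We determine how thin a tree-shaped network must
be for verification to be tractable in the worst case. Our models have $n$
input qubits, a complete binary tree of channels and two outcomes. If the
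internal wires carry classical bits, one pass through the tree computes $K^*$.
If they carry classical trits or qubits, it is QMA-complete to distinguish
$K^*\ge 1-2^{-n^c}$ from $K^*\le 2^{-n^c}$, for a constant $c>0$. In
particular, all of QMA can be verified by applying one fixed three-outcome
measurement to each qubit and evaluating a balanced randomized read-once formula
over trits. For qubit wires, hardness survives depolarizing noise on every wire,
with a constant gap at fixed rates below $(3-\sqrt7)/2$ and an
inverse-polynomial gap at every fixed rate below one. With an inverse-polynomial
gap it also holds for unitary two-qubit gates and arbitrary one-qubit noise.
Finally, without complexity assumptions, we construct trit models with $K^*$
close to one whose output is almost constant on all tensor network states of bond
dimension $2^{n^c}$ on the same tree.
\end{abstract}

\section{Introduction}

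\textbf{Fairness of Quantum Models}: Individual fairness requires similar
inputs to receive similar decisions~\cite{Dwork}. Guan, Fang and
Ying~\cite{GFY} formalized it for quantum decision models. They showed that it
is governed by the Lipschitz constant $K^*\in[0,1]$ of the model from trace
distance to total variation distance. With two outcomes, $K^*$ is the difference
between the extreme eigenvalues of one matrix. The two eigenvectors form a
\emph{bias kernel}, from which counterexamples to fairness are generated.

\textbf{Verification with Tensor Networks}: For $n$ qubits this matrix has
order $2^n$. The implementation in~\cite{GFY} stores it as a tensor network and
reaches 27 qubits, and 29 in further experiments. It still runs the power method
on vectors of length $2^n$. One may hope that a thin enough network permits
verification in polynomial time, perhaps by storing the bias kernel as a tensor
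network too.

Trees are the natural place to test this hope. They describe hierarchical
quantum classifiers~\cite{Grant,Huggins}, as well as the pooling layers of the
largest models in~\cite{GFY}. On a product input, such as the encoded data used
there, a tree model can be evaluated in linear time. We ask how much information
a wire of the tree can carry before verification becomes hard.

\textbf{Contributions of This Paper}: The answer is exactly one classical bit.
We consider two-outcome models on complete binary trees, with one input qubit
at each leaf and an arbitrary channel at each internal node. As in~\cite{GFY},
fairness refers to all input states, including entangled ones.
\begin{enumerate}
\item[(1)] \textit{\textbf{A Sharp Threshold}}: With bit wires, $K^*$ and a bias
kernel are computable in polynomial time (Theorem~\ref{thm:bit}). With trit or
qubit wires, it is QMA-complete to distinguish $K^*\ge1-2^{-n^c}$ from
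$K^*\le2^{-n^c}$ (Theorem~\ref{thm:main}). Every system larger than a bit
contains a trit or a qubit, so no case lies in between.
\item[(2)] \textit{\textbf{Noise}}: For qubit wires with depolarizing noise of
fixed rate $p$ on every wire, the problem is QMA-complete with a constant gap if
$p<(3-\sqrt7)/2\approx0.177$, and with an inverse-polynomial gap if $p<1$. The
inverse-polynomial version remains QMA-complete when the two-qubit gates are
unitaries from a fixed finite set and the instance specifies arbitrary one-qubit
noise (Theorem~\ref{thm:noise}).
\item[(3)] \textit{\textbf{Bias Kernels}}: There are trit models with
$K^*\ge1-2^{-n^c}$ on which any two tree tensor network states of bond dimension
$2^{n^c}$, on the tree of the model, have output distance at most $2^{-n^c}$
(Theorem~\ref{thm:kernel}). This statement is unconditional.
\end{enumerate}
The hard instances are worst-case constructions. Their gadgets have very large
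constant size, and we make no attempt to optimize $c$.

\subsection{Related Works and Challenges}

\textbf{General versus Thin Circuits:} The constant $K^*$ is a trace-norm
contraction coefficient. Delsol, Fawzi, Kochanowski and Ramachandran~\cite{DFKR}
proved that it is NP-hard to approximate within certain constant factors for
explicitly given channels with large outputs. For channels given by general
circuits, related problems are QMA-hard~\cite{BS,CM}. The closest work on thin
circuits is due to de Oliveira Oliveira~\cite{Oliveira}. He showed that
maximizing the acceptance probability over quantum inputs is QMA-complete at
logarithmic treewidth, whereas the maximum over classical inputs can be
approximated in polynomial time at constant treewidth. Morimae, Nagaj and
Schuch~\cite{MNS} verified QMA by one-qubit measurements, with unrestricted
classical processing. Our qubit models are the read-once quantum formulas of
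fan-in two. Cosentino, Kothari and Paetznick~\cite{CKP} proved that on classical
inputs these compute only what classical read-once formulas compute.

\textbf{Constant versus Minimal Wires:} The local Hamiltonian problem on a chain
is QMA-complete~\cite{AGIK}, also for eight-dimensional sites~\cite{HNN} and,
according to a recent preprint, for qubits~\cite{Line}. Measuring a random term
of such a Hamiltonian gives hardness for wires of \emph{some} constant size. It
does not reach trits or qubits. A trit wire limits the acceptance operator to
operator Schmidt rank three across that wire. For a Hamiltonian
\[
H_L\otimes I+I\otimes H_R+\sum_j A_j\otimes B_j
\]
this generally leaves room for a single product $A\otimes B$. A general coupling
of two qubits already needs three products, and a segment of a chain has two
ends. Moreover, the limit applies to every wire, including those inside any
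gadget meant to get around it.

Our main device obtains a general interaction from one product coupling. In
second-order perturbation theory, the identity $1/e=\int_0^1u^e\,du/u$ turns a
product coupling into an integral of product operators. The variable $u$ then
acts like randomness shared by distant leaves, although no wire transmits it.

\textbf{Borrowed Tools:} Perturbative gadgets and mediator qubits come
from~\cite{KKR,OT}. The local encoding of complex operators by real ones is that
of~\cite{MMG,CMP}. Amplification by read-once formulas follows
Valiant~\cite{Valiant}, and the noise level in (2) is the threshold of Evans and
Pippenger~\cite{EP} for NAND gates. Result (3) starts from the highly entangled
chains of Irani~\cite{Irani}; see also Gottesman and Hastings~\cite{GH}.

\section{Tree Decision Models}

We write $X,Y,Z$ for the Pauli matrices and $N=\ket1\bra1=(I-Z)/2$. Identity
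factors are often omitted.

\begin{definition}[Tree Model]
A tree model has $n$ input qubits at the leaves of a complete binary tree. Each
internal node applies a channel from its two incoming wires to one outgoing wire.
The root wire is measured with outcomes $0$ and $1$. We speak of a bit, trit or
qubit model if every wire leaving an internal node carries a classical bit, a
classical trit or a qubit, respectively.
\end{definition}

\textbf{Noise:} A qubit model has \emph{noise rate} $p$ if the channel
$\rho\mapsto(1-p)\rho+pI/2$ acts on every wire, including the input wires and the
root wire. A qubit model is \emph{unitary with one-qubit noise} if every node
applies a one-qubit channel to each incoming wire, applies a two-qubit unitary,
and discards one qubit.

\textbf{Fairness:} The \emph{acceptance operator} $E$ of a model is defined by
$\Pr[\text{outcome }1]=\tr(E\rho)$. The model is $(\varepsilon,\delta)$-fair if
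inputs within trace distance $\varepsilon$ have outputs within total variation
distance $\delta$. For $0<\varepsilon,\delta\le1$, Theorems 1 and 3
of~\cite{GFY} say that this holds if and only if $\delta\ge K^*\varepsilon$,
where
\[
K^*=\lmax(E)-\lmin(E).
\]

\begin{problem}[Gapped Unfairness]\label{prob}
Given a tree model and numbers $a<b$, decide whether $K^*\ge b$ (yes) or
$K^*\le a$ (no), under the promise that one of these holds.
\end{problem}

Verifying fairness is the complementary problem. An \emph{inverse-polynomial gap}
means $b-a\ge n^{-C}$ for a suitable constant $C$. Channels are specified to
polynomially many bits. Our constructions use some square roots. Rounding each
final channel within $2^{-n}$ in diamond norm changes $E$ by at most $n2^{-n}$,
which is negligible in every statement below.

\begin{lemma}\label{lem:qma}
With an inverse-polynomial gap, Problem~\ref{prob} is in QMA.
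\end{lemma}
\begin{proof}
The witness has two registers, numbered $0$ and $1$. Run the model on a uniformly
random one and accept if the outcome equals its number. If the marginals are
$\rho_0,\rho_1$, this accepts with probability
$(1+\tr E(\rho_1-\rho_0))/2$, whose maximum is $(1+K^*)/2$. \qed
\end{proof}

The easy side of the threshold is elementary.

\begin{theorem}\label{thm:bit}
For a bit model, $K^*$ can be computed from $n/2$ eigenvalue problems of order
four with $O(n)$ further arithmetic operations. The same computation gives
extreme eigenvectors of $E$ that are products of two-qubit states.
\end{theorem}
\begin{proof}
Let $E_v$ be the acceptance operator of the subtree at $v$. At the lowest internal
nodes it has order four. At any other node, with children $v'$ and $v''$, we have
$E_v=f_v(E_{v'}\otimes I,I\otimes E_{v''})$, where $f_v:[0,1]^2\to[0,1]$ is affine
in each argument. So the eigenvalues of $E_v$ are the values of $f_v$ at pairs of
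eigenvalues of the children. The extremes occur among the four pairs of extreme
eigenvalues, with product eigenvectors. The final measurement applies one more
affine map. Each $f_v$ is $1$-Lipschitz in each argument, so numerical errors at
most add up. \qed
\end{proof}

\section{Computing with Two Observables per Wire}

A distribution on a trit has two free parameters. A trit wire can therefore carry
the expectations of two observables, which need not commute. In this section we
show that two observables suffice to simulate a chain.

\subsection{Formulas and Chains}

\begin{definition}[Formula]
A formula is a binary tree with a separate qubit at each leaf. Each node computes
a pair $(O_1,O_2)$ of operators on the qubits below it, and we put $O_0=I$. A leaf
computes $(Z,X)$. A node whose children compute $(O_1,O_2)$ and $(O_1',O_2')$
computes
\[
O_k^{\rm new}=\sum_{i,j=0}^2c_{kij}\,O_i\otimes O_j'\qquad(k=1,2),
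\]
with real coefficients. The output is the first operator at the root.
\end{definition}

A channel can transmit these operators only after they are scaled down. To track
the loss, fix $C\ge1$ and define \emph{weights}. Put $w_0=1$ everywhere,
$w_1=w_2=C$ at the leaves, and
\[
w_k^{\rm new}=C\Big(1+\sum_{i,j}|c_{kij}|\,w_iw_j'\Big).
\]
Clearly $\|O_k\|\le w_k$. A family of formulas indexed by $\ell$ is \emph{tame}
if the trees are complete, have depth $O(\log\ell)$, and have weights at most
$\poly(\ell)$ for every fixed $C$.

A \emph{chain} is an operator $J=\sum_{i=1}^{\ell-1}J_i$ on $\ell$ sites of fixed
dimension $q$, where $0\le J_i\le I$ acts on sites $i$ and $i+1$. For a Hermitian
operator $O$ on a bipartite system, let $\Lambda_r(O)$ be the largest expectation
of $O$ in a pure state of Schmidt rank at most $r$. Thus
$\Lambda_\infty=\lmax$. Finite $r$ is needed only in Section~\ref{sec:kernel}.

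\begin{theorem}\label{thm:sim}
Given a chain $J$ with a marked bond and $\eta\ge1/\poly(\ell)$, one can
construct in polynomial time a tame formula with a marked subtree, whose output
$T$ satisfies
\[
\lmax(T)\ge\lmax(J)-\eta,\qquad \lmin(T)\le0,\qquad
\Lambda_r(T)\le\Lambda_r(J)+\eta
\]
for all $1\le r\le\infty$. Here $J$ is cut at the marked bond, and $T$ is cut
between the marked subtree and its complement.
\end{theorem}
\begin{proof}[Outline]
We rewrite $J$ using only $I,X,Z$ and wind it around a balanced tree. Each qubit
is then replaced by a gadget with a penalty $H$ and a single coupling operator
$A$. The gadget is summarized by the compression $G(u)$ of $Au^HA$ to the kernel
of $H$. A product of coupling operators has the second-order effect
$\int_0^1s(u)\,G_1(u)\otimes\dots\otimes G_k(u)\,du/u$, where we may choose any
polynomial $s$ with nonnegative coefficients and no constant term.
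Appendix~\ref{app:sources} builds gadgets, using two observables per wire, for
which this integral is any prescribed real combination of products of $I,X,Z$, up
to a multiple of the identity. Appendix~\ref{app:sim} completes the proof.
\end{proof}

\subsection{From Formulas to Models}

We use the fixed one-qubit measurement with effects
\begin{equation}\label{eq:povm}
F_1=\frac{2I+Z}{6},\qquad F_2=\frac{2I+X}{6},\qquad F_3=\frac{2I-Z-X}{6}.
\end{equation}
For an outcome $t$, put $\chi_0(t)=1$. For $k=1,2$, put $\chi_k(t)=4$ if $t=k$
and $\chi_k(t)=-2$ otherwise. Then $\sum_t\chi_1(t)F_t=Z$ and
$\sum_t\chi_2(t)F_t=X$.

\begin{lemma}\label{lem:realize}
Fix $0\le p<1$ and $x_0\in(p/2,1-p/2)$. Let $T$ be the output of a tame formula
and let $|\tau|\le\poly(\ell)$. One can efficiently construct a qubit model on the
same tree, with noise rate $p$ and a final computational-basis measurement, such
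that
\[
E=x_0I+(T-\tau I)/w,\qquad 0<w\le\poly(\ell).
\]
For $p=0$ there is also a trit model with this $E$, whose only quantum operation
is the measurement \eqref{eq:povm} on each input.
\end{lemma}
\begin{proof}
Absorb $-\tau I$ into the root of the formula and put $\mu=1-p$. We maintain the
following invariant: if a wire is measured by \eqref{eq:povm} after its noise,
then $\chi_k$ has mean $\tr(O_k\rho)/w_k$ for every input state $\rho$ of its
subtree. This is an identity between operators, so it can be tensored over
disjoint subtrees even when the input is entangled. At a leaf it holds with
$w_1=w_2=1/\mu$.

A node measures both incoming wires, obtaining $t$ and $t'$, and computes
\[
y_k=\frac1{\nu_k}\sum_{i,j}c_{kij}w_iw_j'\,\chi_i(t)\chi_j(t'),\qquad
\nu_k=1+32\sum_{i,j}|c_{kij}|w_iw_j'.
\]
Since $|y_k|\le1/2$, it can prepare the state $(I+y_1Z+y_2X)/2$. The invariant
then holds with $w_k^{\rm new}=\nu_k/\mu$. These numbers are bounded by the
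weights with $C=32/\mu$.

The root instead prepares a computational basis state at random, so that after
the noise it reads $1$ with probability $x_0+\theta y_1$. This is possible for a
small constant $\theta>0$, and gives $w=\nu_1/\theta$. In the trit model, each
node below the root sends a sample of the outcome that \eqref{eq:povm} would give
on the state it was to prepare. \qed
\end{proof}

\section{Hardness of Fairness Verification}

We reduce from the following result~\cite{AGIK,HNN}, stated after negating,
shifting and rescaling the Hamiltonian. Given a chain $J$ with $q=8$ and numbers
$0\le a<b\le\ell$ with $b-a\ge1/\poly(\ell)$, it is QMA-hard to decide whether
$\lmax(J)\ge b$ or $\lmax(J)\le a$.

Apply Theorem~\ref{thm:sim} with $\eta=(b-a)/4$, and then
Lemma~\ref{lem:realize} with $\tau=(a+b)/2$. We call the result the \emph{base
model}. With $\zeta=\eta/w\ge1/\poly(\ell)$, it satisfies
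\begin{equation}\label{eq:base}
\begin{aligned}
\lmin(E)&\le x_0-\zeta,\\
\lmax(E)&\ge x_0+\zeta&&\text{if }\lmax(J)\ge b,\\
\Lambda_r(E)&\le x_0-\zeta&&\text{if }\Lambda_r(J)\le a.
\end{aligned}
\end{equation}

\subsection{Trit and Qubit Wires}

We amplify the gap with NAND gates, allowing for noise from the start. Let
$0\le p<(3-\sqrt7)/2$ and $\mu=1-p$, so that $0<2\mu^2+2\mu-3\le1$. Define
\[
\varphi(x)=\frac{1+\mu}2-\mu x^2,\qquad \Phi=\varphi\circ\varphi,\qquad
x_\pm=\frac{1\pm\sqrt{2\mu^2+2\mu-3}}{2\mu}.
\]
We take $x_0$ to be the positive fixed point of $\varphi$. It lies in
$(1/2,1-p/2)$, as $\varphi(1/2)>1/2$ and $\varphi(x)<1-p/2$ for $x>0$.

\begin{lemma}\label{lem:amp}
There is $L=O(\log\ell)$ such that the iterate $\Phi^L$ maps $[0,x_0-\zeta]$ to
within $1/\ell$ of $x_-$ and maps $[x_0+\zeta,1]$ to within $1/\ell$ of $x_+$. If
$p=0$, then $x_-=0$, $x_+=1$, and $1/\ell$ can be replaced by $2^{-\ell}$.
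\end{lemma}
\begin{proof}
The map $\varphi$ is decreasing on $[0,1]$ and exchanges $x_-$ and $x_+$. Hence
$\Phi$ is increasing, $0\le x_-<x_0<x_+\le1$, and
\[
\Phi(x)-x=-\mu^3(x-x_*)(x-x_-)(x-x_0)(x-x_+),
\]
where $x_*<0$ is the other fixed point of $\varphi$. The roots are simple. So
$\Phi'(x_0)>1$, $0\le\Phi'(x_\pm)<1$, and the orbits on the two sides of $x_0$
converge monotonically to $x_-$ and $x_+$. An orbit starting at distance at least
$\zeta$ from $x_0$ leaves a fixed neighborhood of $x_0$ in $O(\log(1/\zeta))$
steps. After a bounded number of further steps it converges geometrically. For
$p=0$ the convergence is quadratic, because $\Phi(x)\le2x^2$ and
$1-\Phi(x)\le4(1-x)^2$. \qed
\end{proof}

The \emph{amplified model} feeds the outputs of $4^L$ base models, on disjoint
inputs, into a complete tree of $2L$ layers of NAND gates. Each gate reads its
inputs in the computational basis. The model has $n=\poly(\ell)$ inputs.

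A noisy NAND of independent bits with means $x,y$ has mean $(1+\mu)/2-\mu xy$.
Therefore, given the outputs $z$ of the base models, the amplified model accepts
with probability $f(z)$, where $f$ is affine and nondecreasing in each argument and
$f(x,\dots,x)=\Phi^L(x)$. Its acceptance operator is $f$ evaluated at $4^L$
commuting copies of $E$. Consequently it has
\begin{equation}\label{eq:K}
K^*=\Phi^L(\lmax(E))-\Phi^L(\lmin(E)).
\end{equation}

\begin{theorem}\label{thm:main}
There is $c>0$ such that it is QMA-complete to distinguish
\[
K^*\ge1-2^{-n^c}\qquad\text{from}\qquad K^*\le2^{-n^c},
\]
both for trit models and for qubit models. For trit models this holds even if the
only quantum operation is the measurement \eqref{eq:povm} on each input qubit.
\end{theorem}
\begin{proof}
Take $p=0$ and $r=\infty$. By \eqref{eq:base}, \eqref{eq:K} and
Lemma~\ref{lem:amp}, the amplified model has $K^*\ge1-2^{1-\ell}$ on
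yes-instances and $K^*\le2^{-\ell}$ on no-instances. Since $n\le\poly(\ell)$, this
gives hardness for a small enough $c$. Membership is Lemma~\ref{lem:qma}. \qed
\end{proof}

\begin{remark}
Every model is fair when $\delta\ge\varepsilon$. For every other fixed pair
$0<\delta<\varepsilon\le1$, Theorem~\ref{thm:main} shows that checking
$(\varepsilon,\delta)$-fairness of trit or qubit models is coQMA-hard. No
polynomial-time algorithm, classical or quantum, does this unless
$\mathrm{QMA}=\mathrm{BQP}$. Yet the acceptance operator of a trit model is a
tree tensor network of bond dimension only three.
\end{remark}

\subsection{Hardness and Noise}

Noise can make a model fairer~\cite[Theorem 2]{GFY}. It does not remove the
hardness of verification.

\begin{theorem}\label{thm:noise}
Fix a rational $p\in(0,1)$.
\begin{enumerate}
\item If $p<(3-\sqrt7)/2$, there is $c>0$ such that, for qubit models with noise
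rate $p$, it is QMA-complete to distinguish $K^*\ge\kappa_p-n^{-c}$ from
$K^*\le n^{-c}$. Here
\[
\kappa_p=\frac{\sqrt{1-6p+2p^2}}{1-p}.
\]
\item For qubit models with noise rate $p$, Problem~\ref{prob} with an
inverse-polynomial gap is QMA-complete. The polynomial depends on $p$.
\item For unitary models with one-qubit noise, Problem~\ref{prob} with an
inverse-polynomial gap is QMA-complete. This holds even if every two-qubit gate is
the identity or one of five fixed unitaries.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:qma}. Part 1 follows from
\eqref{eq:base}, \eqref{eq:K} and Lemma~\ref{lem:amp}, since
$x_+-x_-=\kappa_p$.

For part 2, take $T$ from Theorem~\ref{thm:sim} with $\eta=(b-a)/4$, and a
polynomial bound $B\ge\|T\|$. One more level gives a tame formula for
$(T+BI)\otimes N$, whose extreme eigenvalues are $0$ and $\lmax(T)+B$.
Lemma~\ref{lem:realize} with $x_0=1/2$ and $\tau=0$ gives a model with
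$K^*=(\lmax(T)+B)/w$. The two cases differ by at least $(b-a)/(2w)$.

Part 3 realizes the same formula by unitary gates; see
Appendix~\ref{app:unitary}. \qed
\end{proof}

For example, at $p=0.01$, the largest rate in the experiments of~\cite{GFY}, it
is QMA-hard to distinguish $K^*\ge0.97$ from $K^*\le0.01$.

\subsection{Entanglement of Bias Kernels}\label{sec:kernel}

Let $\mathcal S_r$ be the set of mixtures of pure states that have Schmidt rank at
most $r$ between every subtree of the model and its complement. It contains all
tensor network states of bond dimension $r$ on that tree. It also contains all
matrix product states of bond dimension at most $\sqrt r$ in the order of the
leaves.

\begin{theorem}\label{thm:kernel}
There is $c>0$ such that, for infinitely many $n$, there is a trit model (and a
qubit model) with $K^*\ge1-2^{-n^c}$ and the following property. For
$r\le2^{n^c}$, any two inputs in $\mathcal S_r$ have outputs within total
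variation distance $2^{-n^c}$.
\end{theorem}
\begin{proof}
Irani~\cite{Irani} constructs, for infinitely many $\ell$, a nearest-neighbor
Hamiltonian with $q=21$ that has a unique ground state, spectral gap
$1/\poly(\ell)$, and ground state entropy at least $c_1\ell$ across some bond, for
a constant $c_1>0$. Mark that bond. Negate, shift and rescale the Hamiltonian to
obtain a chain $J$.

Let $r=\lfloor2^{c_1\ell/2}\rfloor$. A state of Schmidt rank at most $r$ has
entropy at most $c_1\ell/2$. By the Fannes--Audenaert inequality~\cite{Audenaert},
states of dimension at most $q^\ell$ at trace distance $t$ have entropies within
$t\ell\log_2q+1$. So, for large $\ell$, every state of Schmidt rank at most $r$ is
at trace distance at least some constant $c_2>0$ from the top eigenvector of $J$.
Their squared overlap is then at most $1-c_2^2$. The spectral gap gives
$\lmax(J)-\Lambda_r(J)\ge1/\poly(\ell)$.

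Build the amplified model with $p=0$, $a=\Lambda_r(J)$ and $b=\lmax(J)$. It has
$K^*\ge1-2^{1-\ell}$. Take a pure input in $\mathcal S_r$ and run the base models
one after another. Conditioning on the earlier outputs acts only outside the
current copy, so it does not increase the Schmidt rank across the marked cut of
that copy. The other copies can be discarded by measuring them, which does not
increase it either. By \eqref{eq:base}, each copy outputs $1$ with conditional
probability at most $x_0-\zeta$.

The outputs are thus stochastically dominated by independent bits of mean
$x_0-\zeta$. Since $f$ is nondecreasing, the model accepts with probability at
most $\Phi^L(x_0-\zeta)\le2^{-\ell}$. This bound passes to mixtures. The theorem
follows because $n\le\poly(\ell)$. \qed
\end{proof}

\section{Conclusion}

For two-outcome models on complete binary trees, a classical bit is the largest
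wire that permits polynomial-time fairness verification, unless
$\mathrm{QMA}=\mathrm{BQP}$. With trit wires, even a rough bias kernel can require
bond dimension $2^{n^{\Omega(1)}}$ on the tree of the model. A scalable successor
to the verifier of~\cite{GFY} must therefore use more than the small bond dimension
of the model, for instance a restriction on the inputs or on the gates.

One such restriction is left open here. Our unitary models rely on strong
one-qubit noise that depends on the instance. We do not know the complexity of
trees with unitary two-qubit gates and only uniform depolarizing noise.

\appendix
\section*{Appendix}

\section{General Interactions from One Product Coupling}\label{app:sources}

A \emph{source} is a pair $(H,A)$ computed by a formula, where the eigenvalues of
$H$ are nonnegative integers and include $0$, together with an isometry $P$ onto
$\ker H$. Its \emph{response} is the matrix polynomial
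\[
G(u)=P^\dagger A\,u^H A\,P\qquad(0<u\le1).
\]
The constant term of $G$ is $(P^\dagger AP)^2$. If it vanishes, then
$P^\dagger AP=0$ and
\begin{equation}\label{eq:resolvent}
P^\dagger AH^{-1}AP=\int_0^1G(u)\,\frac{du}u,
\end{equation}
where $H^{-1}$ is the inverse on the orthogonal complement of the kernel.

Two operations on sources follow directly from the definition.
\begin{itemize}
\item The \emph{product} $(H+H',A\otimes A')$ has response $G\otimes G'$.
\item For a new qubit, an integer $e\ge1$ and $t\ge0$, the source
$(H+eN,A+\sqrt t\,X)$ has response $G+tu^eI$.
\end{itemize}
Starting from the pair $(N,0)$ and repeating the second operation, we obtain a
source with a one-dimensional kernel whose response is any given polynomial with
nonnegative coefficients and no constant term. We call it a \emph{coupler}.

The coefficients of a response are positive semidefinite. The next lemma shows
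that its traceless part can nevertheless be varied freely in two non-commuting
directions.

\begin{lemma}\label{lem:source}
Let $m\ge1$, $M=2^{m+1}+m+1$ and $g=u+\dots+u^M$. There are $m$-dimensional
subspaces $\mathcal F_1,\mathcal F_2$ of the rational span of $u,\dots,u^M$ with
the following property. For all $f_1\in\mathcal F_1$ and $f_2\in\mathcal F_2$,
there are a rational $\Theta>0$ and a source with a two-dimensional kernel and
response
\[
\Theta g\,I+f_1\,X+f_2\,(X+Z).
\]
\end{lemma}
\begin{proof}
We will twice attach $m$ new qubits, one at a time, by the rule
\begin{equation}\label{eq:attach}
A\ \longleftarrow\ A\otimes(I+X)+\gamma_j\,I\otimes X\qquad(j=1,\dots,m).
\end{equation}
For $x\in\{0,1\}^m$, let $|x|$ be its Hamming weight. Put $\gamma(x)=\gamma_j$ if
the first $1$ of $x$ is in position $j$, and $\gamma(0^m)=0$. If $A_0$ is the
initial operator, induction on $m$ gives
\begin{equation}\label{eq:action}
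A\big(\psi\otimes\ket{0^m}\big)=\sum_x\big(A_0+\gamma(x)I\big)\psi\otimes\ket x.
\end{equation}

\emph{Step 1: the direction $X$.} Start from a leaf, called qubit $1$, with the
pair $(W,A)=(Z_1,X_1)$. Apply \eqref{eq:attach}, and at each of the $m$ nodes
replace $W$ by $W\otimes(3I+Z)/4$. This gives
\[
W=Z_1\otimes\sum_x2^{-|x|}\ket x\bra x.
\]
The single operator $W$ now records both $Z_1$ and the number of excited new
qubits. Attach a further leaf, called qubit $2$, and form
\begin{equation}\label{eq:partner}
H=2^m(I-W\otimes Z_2),\qquad A'=A\otimes(I+X_2)+Z_2.
\end{equation}
Define isometries $P_x\ket z=\ket z_1\ket x\ket z_2$ for $z\in\{0,1\}$. The ranges
of all the $P_x$ and $X_2P_x$ form an orthogonal decomposition of the space. On
them $H$ has the eigenvalues $2^m-2^{m-|x|}$ and $2^m+2^{m-|x|}$, respectively.
Thus $(H,A')$ is a source with $P=P_{0^m}$.

We have $X_1(I+X_2)=(I+X_2)X_1X_2$ and $X_1X_2P_x=P_xX$. So \eqref{eq:action}
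yields
\[
A'P=PZ+\sum_x(I+X_2)P_x\big(X+\gamma(x)I\big).
\]
In particular $P^\dagger A'P=X+Z$. Put
$\omega_i=u^{2^m-2^{m-i}}+u^{2^m+2^{m-i}}$. Since $(X+Z)^2=X^2+I$, the response is
\[
G'=I+\sum_x\omega_{|x|}\big(X+\gamma(x)I\big)^2
=g'I+2\sum_{j=1}^m\gamma_j\Omega_j\,X,
\]
where $g'$ is a scalar polynomial and
$\Omega_j=\sum_{i=0}^{m-j}\binom{m-j}{i}\omega_{i+1}$. Different $\omega_i$ share
no monomial, and the $\Omega_j$ are triangular in them. Hence the $\Omega_j$ are
linearly independent.

\emph{Step 2: the direction $X+Z$.} Apply \eqref{eq:attach} to $A'$ with new
parameters $\gamma'_j$. This time, add to $H$ the operator $N$ of each new qubit.
By \eqref{eq:action} and $u^HP=P$, the response becomes
\begin{align*}
G''&=\sum_xu^{|x|}\big[G'+2\gamma'(x)(X+Z)+\gamma'(x)^2I\big]\\
&=g''I+2(1+u)^m\sum_j\gamma_j\Omega_j\,X+2\sum_j\gamma_j'\,u(1+u)^{m-j}\,(X+Z),
\end{align*}
with $g''$ scalar. Its degree is at most $2^{m+1}+m=M-1$.

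\emph{Step 3: the scalar part.} Take the product with the one-qubit source
$(N,X)$, which multiplies the response by $u$. The coefficients of $X$ and $X+Z$
now range independently over the $m$-dimensional spaces
\[
\mathcal F_1=\mathrm{span}_j\{u(1+u)^m\Omega_j\},\qquad
\mathcal F_2=\mathrm{span}_j\{u^2(1+u)^{m-j}\}.
\]
For large $\Theta$, the polynomial $\Theta g-ug''$ has nonnegative coefficients
and no constant term. Add it to the response, one monomial at a time. \qed
\end{proof}

Call an operator \emph{$Y$-free} if it is a real linear combination of tensor
products of $I,X,Z$.

\begin{lemma}\label{lem:couple}
For every $k$ there are fixed sources with two-dimensional kernels and responses
$G_1,\dots,G_k$, and a constant $\beta_0>0$, with the following property. For every
$Y$-free operator $h$ on $k$ qubits and every $B\ge\|h\|$, there is a coupler of
constant size whose response $s$ has coefficients $O(B)$ and satisfies
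\[
\int_0^1s(u)\,G_1(u)\otimes\dots\otimes G_k(u)\,\frac{du}u=h+\beta_0BI.
\]
The polynomial $s$ is a fixed rational linear function of $h$ and $B$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:source} with $m=9^k$. Give the span $\mathcal P$ of
$u,\dots,u^{kM}$ the inner product $\langle f,f'\rangle=\int_0^1ff'\,du/u$, and put
$s_0=u+\dots+u^{kM}$. With $(\sigma_0,\sigma_1,\sigma_2)=(I,X,X+Z)$, the responses
will have the form $G_j=\sum_{i=0}^2f_{ji}\sigma_i$, where $f_{j0}=\Theta_jg$.
Then
\[
G_1\otimes\dots\otimes G_k=\sum_{\alpha\in\{0,1,2\}^k}\pi_\alpha\sigma_\alpha,
\qquad\pi_\alpha=\prod_jf_{j\alpha_j}\in\mathcal P,\qquad
\sigma_\alpha=\bigotimes_j\sigma_{\alpha_j}.
\]
We choose the sources so that
\begin{enumerate}
\item[(i)] the $\pi_\alpha$ are nonzero and have pairwise distinct degrees;
\item[(ii)] $\langle s_0,\pi_\alpha\rangle=0$ for every $\alpha\ne0$.
\end{enumerate}

Suppose that the first $j-1$ sources have been chosen, and that their $3^{j-1}$
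partial products $v$ have distinct degrees. For $j=1$ the only partial product is
$1$. Let $\Delta$ be the set of differences of these degrees, so that
$0\in\Delta$ and $|\Delta|\le9^{k-1}$. On $f\in\mathcal F_i$ impose the linear
conditions
\begin{equation}\label{eq:orth}
\langle s_0,\ v\,f\,g^{k-j}\rangle=0\quad\text{for every partial product }v.
\end{equation}
The solutions form a space of dimension at least
$9^k-3^{k-1}>2|\Delta|$. The nonzero elements of a space of polynomials have as
many different degrees as its dimension. So we can choose a nonzero solution
$f_{j1}\in\mathcal F_1$ with degree outside $\deg g+\Delta$. We can then choose a
nonzero solution $f_{j2}\in\mathcal F_2$ with degree outside both $\deg g+\Delta$
and $\deg f_{j1}+\Delta$. The new partial products again have distinct degrees,
which proves (i). For (ii), apply \eqref{eq:orth} at the last $j$ with
$\alpha_j\ne0$.

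By (i), there are $\pi_\alpha^*\in\mathcal P$ such that
$\langle\pi_\alpha^*,\pi_{\alpha'}\rangle$ is $1$ for $\alpha=\alpha'$ and $0$
otherwise. Write $h=\sum_\alpha h_\alpha\sigma_\alpha$, where $|h_\alpha|=O(B)$,
and put
\[
s=CBs_0+\sum_\alpha h_\alpha\pi_\alpha^*.
\]
For a large constant $C$, all coefficients of $s$ are nonnegative. By (ii), the
integral equals $h+CB\langle s_0,\pi_0\rangle I$, and
$\langle s_0,\pi_0\rangle>0$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

The quantity $\Lambda_r$ is monotone in the operator order. We use one further
property. If the operators $L_j$ are tensor products across the cut and
$\sum_jL_j^\dagger L_j\le I$, then
\begin{equation}\label{eq:local}
\Lambda_r\Big(\sum_jL_j^\dagger O_jL_j\Big)\le
\max\Big\{0,\ \max_j\Lambda_r(O_j)\Big\},
\end{equation}
because no $L_j$ increases Schmidt rank. For the same reason, adding idle qubits on
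either side of the cut leaves $\Lambda_r$ unchanged.

We also need the following form of the standard second-order estimate.

\begin{lemma}\label{lem:pert}
Let $P$ be an isometry onto $\ker H_0$, put $Q=I-PP^\dagger$, and suppose
$H_0\ge Q$. Let $V$ be Hermitian with $P^\dagger VP=0$, and put
$R=P^\dagger VH_0^{-1}VP$. If $\xi>0$ and $\xi\|V\|\le t\le1/2$, then
$T_0=-\xi^{-2}(H_0+\xi V)$ satisfies
\[
T_0\le(1+2t)PRP^\dagger,\qquad\lmax(T_0)\ge(1-2t)\|R\|.
\]
\end{lemma}
\begin{proof}
We have $VP=QVP$ and $-tH_0\le\xi QVQ\le tH_0$. Hence
\[
H_0+\xi V\ge(1-t)H_0+\xi(VPP^\dagger+PP^\dagger V)
=K^\dagger K-\frac{\xi^2}{1-t}PRP^\dagger,
\]
where $K=(1-t)^{1/2}H_0^{1/2}+\xi(1-t)^{-1/2}H_0^{-1/2}VPP^\dagger$. The first
claim follows from $1/(1-t)\le1+2t$.

Let $\psi$ be a unit top eigenvector of $R\ge0$, and let
$\phi=P\psi-\xi H_0^{-1}VP\psi$. Then $\|\phi\|^2\le1+t^2$ and
\[
\bra\phi(H_0+\xi V)\ket\phi\le(1-2+t)\,\xi^2\|R\|.
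\]
The second claim follows from $(1-t)/(1+t^2)\ge1-2t$. \qed
\end{proof}

We now prove the theorem in five steps.

\medskip\noindent\textbf{Step 1: Real symmetric factors.}
Add qubits $\mathsf a_i,\mathsf b_i,\mathsf c_i$ to site $i$. To a Hermitian
operator $O$ on the original site, assign the real symmetric operator
\[
\hat O=\mathrm{Re}\,O\otimes I+\mathrm i\,\mathrm{Im}\,O\otimes Y_{\mathsf a_i},
\]
where real and imaginary parts are taken entrywise. It acts as $O$ when
$Y_{\mathsf a_i}=1$ and as the transpose of $O$ when $Y_{\mathsf a_i}=-1$. Let
$\hat J_i$ be the result of applying this real-linear map to both sites of $J_i$.
Partial transposes preserve the Frobenius norm, so $\|\hat J_i\|\le q$. Put
\begin{align*}
\Pi_i={}&\tfrac12(I-X_{\mathsf b_i}X_{\mathsf c_{i+1}})
+\tfrac12(I-Z_{\mathsf b_i}Z_{\mathsf c_{i+1}})
+\tfrac12(I+Y_{\mathsf a_i}Y_{\mathsf b_i}Y_{\mathsf c_{i+1}}Y_{\mathsf a_{i+1}}),\\
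J'={}&\sum_i(\hat J_i-q\ell\,\Pi_i).
\end{align*}
Every term of $J'$ is a sum of products of real symmetric matrices on two
neighboring sites.

Put each $\mathsf a_i$ in the state with $Y=1$, and each pair
$\mathsf b_i\mathsf c_{i+1}$ in the state $(\ket{00}+\ket{11})/\sqrt2$. Then all
$\Pi_i$ vanish and $J'$ acts as $J$. So $\lmax(J')\ge\lmax(J)$.

The three projectors in $\Pi_i$ commute, and
$Y_{\mathsf a_i}Y_{\mathsf a_{i+1}}=1$ on their common kernel. Hence
$\Pi_i\ge\frac12(I-Y_{\mathsf a_i}Y_{\mathsf a_{i+1}})$. Substituting this gives
an upper bound on $J'$ that is block diagonal in the values of the
$Y_{\mathsf a_i}$. Its blocks are $J$ when all values are $1$, the complex
conjugate of $J$ when all are $-1$, and at most $q(\ell-1)-q\ell<0$ otherwise.
Conjugation preserves Schmidt rank, and $J\ge0$. So \eqref{eq:local} gives
$\Lambda_r(J')\le\Lambda_r(J)$.

\medskip\noindent\textbf{Step 2: A $Y$-free chain.}
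Encode each site, now of dimension $8q$, by the strings of Hamming weight one on
$8q$ qubits. Let $P_1$ be the product of these isometries and let
$Q_1=I-P_1P_1^\dagger$. Within a site, $N_j$ compresses to $\ket j\bra j$, and
$X_jX_{j'}$ compresses to $\ket j\bra{j'}+\ket{j'}\bra j$ for $j\neq j'$. Thus
there is a $Y$-free operator $\tilde J$, a sum of terms on neighboring sites, with
$P_1^\dagger\tilde JP_1=J'$ and $\|\tilde J\|\le B_1=\poly(\ell)$. Define
\[
J''=\tilde J-\Gamma\sum_{i=1}^\ell\Big(\sum_{j=1}^{8q}N_{ij}-I\Big)^2,\qquad
\Gamma=B_1+2B_1^2/\eta.
\]
The subtracted penalty is at least $\Gamma Q_1$. The off-diagonal part of
$\tilde J$ with respect to $Q_1$ is at most
$(\eta/2)P_1P_1^\dagger+(2B_1^2/\eta)Q_1$. Hence
$J''\le P_1J'P_1^\dagger+(\eta/2)I$, while $P_1^\dagger J''P_1=J'$. By Step 1 and
\eqref{eq:local},
\begin{equation}\label{eq:step2}
\lmax(J'')\ge\lmax(J),\qquad\Lambda_r(J'')\le\Lambda_r(J)+\eta/2.
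\end{equation}

\medskip\noindent\textbf{Step 3: Winding the chain around a tree.}
Take a complete binary tree $\mathcal T$ with $O(\ell)$ vertices in which both
subtrees of the root have at least $\ell$ vertices. Its depth-first tour visits
each vertex at most three times, and consecutive visits are adjacent. Place the
sites on consecutive visits, so that the marked bond is the step from the left
child of the root up to the root. The marked cut then separates the left subtree
from the rest.

Add idle qubits so that each vertex holds $24q$ qubits, and put $k=48q$. Now
$J''=\sum_eh_e$, summed over the edges of $\mathcal T$. Each $h_e$ is a $Y$-free
operator on the $k$ qubits at the ends of $e$, with $\|h_e\|\le B=\poly(\ell)$.

\medskip\noindent\textbf{Step 4: One product coupling per edge.}
Take the $k$ sources of Lemma~\ref{lem:couple}. Replace the qubits at a vertex $v$
by copies of the first $k/2$ sources if $v$ has even depth, and by copies of the
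last $k/2$ otherwise. Let $(H_v,A_v)$ be the product of the sources at $v$. Give
each edge $e=vv'$ the coupler $(H_e,A_e)$ that the lemma provides for $h_e$ and
$B$. Set
\[
H_0=\sum_vH_v+\sum_eH_e,\qquad V_e=A_v\otimes A_{v'}\otimes A_e,\qquad
V=\sum_eV_e.
\]
Let $P$ be the product of the isometries of all sources and couplers. It maps onto
$\ker H_0$, and the nonzero eigenvalues of $H_0$ are at least one.

In the range of $V_eP$, the coupler of $e$ is excited and all other couplers are in
their ground states. The operator $H_0$ preserves this property. Therefore
$P^\dagger VP=0$, and $P^\dagger V_eH_0^{-1}V_{e'}P=0$ for $e\ne e'$. Equation
\eqref{eq:resolvent} and Lemma~\ref{lem:couple} now give
\[
R=P^\dagger VH_0^{-1}VP=\sum_e(h_e+\beta_0BI)=J''+\beta I,
\]
for a known $0\le\beta\le\poly(\ell)$.

Both $\|V\|$ and $\|R\|$ have known polynomial bounds. Choose inverse polynomials
$t\le1/2$ and $\xi$ with $2t\|R\|\le\eta/2$ and $\xi\|V\|\le t$, and put
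\[
T=-\xi^{-2}(H_0+\xi V)-\beta I.
\]
Cut $T$ between the sources and couplers of the left subtree and all the others.
The isometry $P$ is a product across this cut, and $R\ge0$.
Lemma~\ref{lem:pert} and \eqref{eq:local} give
\[
\lmax(T)\ge\lmax(J'')-\eta/2,\qquad\Lambda_r(T)\le\Lambda_r(J'')+\eta/2.
\]
Also $P^\dagger TP=-\beta I$, so $\lmin(T)\le0$. With \eqref{eq:step2}, these are
the three inequalities of the theorem.

\medskip\noindent\textbf{Step 5: The formula.}
Let $S_v$ be the sum of the terms of $H_0+\xi V$ that belong to vertices and edges
of the subtree of $\mathcal T$ at $v$. We compute $(S_v,A_v)$ recursively. Start
with $(S,A_v)=(H_v,A_v)$. For each child $v'$, with $e=vv'$, use two formula
nodes:
\begin{align}
(S_{v'},A_{v'}),\ (H_e,A_e)\ &\longmapsto\ (S',A')=(S_{v'}+H_e,\ A_{v'}\otimes A_e),
\label{eq:up1}\\
(S,A_v),\ (S',A')\ &\longmapsto\ (S+S'+\xi A_v\otimes A',\ A_v).\label{eq:up2}
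\end{align}
At the root this computes $H_0+\xi V$, and we absorb the affine map giving $T$ into
the last node. We mark the subformula that computes $(S_v,A_v)$ for the left child
$v$ of the root.

The depth is $O(\log\ell)$. To make the tree complete, replace each shallow leaf by
a complete subtree whose nodes pass on the pair of their left child. This adds only
idle qubits.

It remains to bound the weights for fixed $C$. A padded leaf has weights
$(2C)^{O(\log\ell)}$. The pairs $(H_v,A_v)$ and $(H_e,A_e)$ are computed from padded
leaves by formulas of constant size with polynomially bounded coefficients, so their
weights are polynomial. Every second component in \eqref{eq:up1} and
\eqref{eq:up2} is obtained from these in at most three steps, so its weight is also
polynomial. The first components then obey
\[
w_1^{\rm new}\le C\big(w_1+w_1'+\poly(\ell)\big),
\]
which stays polynomial over $O(\log\ell)$ levels. The final affine map has
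polynomially bounded coefficients. Thus the formula is tame. The sources are fixed,
and all other coefficients are computable in polynomial time. \qed

\section{Proof of Part 3 of Theorem~\ref{thm:noise}}\label{app:unitary}

We realize the formula for $(T+BI)\otimes N$ from part 2. Padding nodes are
realized by the identity gate. Every other node, up to affine maps on its incoming
and outgoing pairs, combines $(H,A)$ and $(H',A')$ by one of five rules:
\begin{align*}
&\text{(a)}\ (H\otimes H',\ A\otimes A'),&
&\text{(b)}\ (H\otimes H',\ A\otimes A'+H'),\\
&\text{(c)}\ (H+H',\ A\otimes A'),&
&\text{(d)}\ (H+H',\ A+A'),\\
&\text{(e)}\ (H+H'+A\otimes A',\ A).
\end{align*}
Indeed, the right side of \eqref{eq:attach} equals
$(A+\gamma_jI)\otimes(I+X)-\gamma_jI$, so its two uses are instances of (a) and
(c). Equation \eqref{eq:partner} is (b). Products of sources and \eqref{eq:up1}
are (c), adding a monomial is (d), and \eqref{eq:up2} is (e). The last
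multiplication by $N$ is (a).

For each rule, the following table gives two anticommuting Hermitian operators
$\tilde Z,\tilde X$ with square $I$. Two-letter words denote tensor products.
\[
\begin{array}{c|l|l}
&\ \tilde Z&\ \tilde X\\\hline
\text{(a)}\ &\ (ZZ+YI)/\sqrt2&\ (XX+IY)/\sqrt2\\
\text{(b)}\ &\ (ZZ+YI-ZY)/\sqrt3&\ (XX+IZ+IY)/\sqrt3\\
\text{(c)}\ &\ (ZI+IZ+XY-YX)/2&\ XX\\
\text{(d)}\ &\ (ZI+IZ+XY-YX)/2&\ (XI+IX+YZ-ZY)/2\\
\text{(e)}\ &\ (2ZI+IZ-XX+YX-XY-YY)/3\ &\ (XI+YI+ZY)/\sqrt3
\end{array}
\]
These relations follow by multiplying Pauli matrices. For (e), note that
$XI,YI,ZX,ZY$ anticommute pairwise and that
$\tilde Z=\mathrm i\tilde X(XI-YI+ZX)/\sqrt3$. Any such pair has the form
$\tilde Z=U^\dagger(ZI)U$, $\tilde X=U^\dagger(XI)U$ for a two-qubit unitary $U$.
These unitaries are our five gates, and the second output qubit is discarded.

Say that a wire carries $(O_1,O_2)$ with scales $(w_1,w_2)$ if its observables
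$Z,X$ pull back to $O_1/w_1$ and $O_2/w_2$ on the inputs. Consider the one-qubit
channel that measures \eqref{eq:povm} and, on outcome $t$, prepares
$(I+y_1Z+y_2X)/2$ with
\[
y_k=\frac1{\hat w_k}\sum_{i=0}^2c_{ki}w_i\chi_i(t),\qquad
\hat w_k\ge1+8\sum_i|c_{ki}|w_i,
\]
where $w_0=1$. It applies an arbitrary affine map to the pair, and the new scales
$\hat w_k$ can be chosen freely above the stated bound. It also pulls $Y$ back to
zero.

Place such a channel on both inputs of each of the five kinds of gates. It applies
the outgoing affine map of the previous node and the incoming affine map of the
present one. Every term of the table containing $Y$ then vanishes. The remaining
terms give the rules (a)--(e), provided that summands have equal scales. Writing
$w_k,w_k'$ for the scales entering the gate, this requires
\begin{itemize}
\item $w_2w_2'=w_1'$ in (b);
\item $w_1=w_1'$ in (c) and (d), and also $w_2=w_2'$ in (d);
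\item $w_1/2=w_1'=w_2w_2'$ in (e), where we feed in $-A'$ in place of $A'$.
\end{itemize}
Each condition can be met by increasing scales. In (e) we do so without increasing
$w_2$.

Inside the sources and couplers, which have constant size, the scales remain
polynomial. In \eqref{eq:up1} and \eqref{eq:up2}, the outgoing second components
have polynomial scales as in Step 5. The outgoing first component has scale
$O(w_1+w_1'+\poly(\ell))$. Hence all scales are polynomial. At the root, $Z$ pulls
back to $(T+BI)\otimes N/w$ with $w\le\poly(\ell)$. Measuring it gives
\[
K^*=\frac{\lmax(T)+B}{2w},
\]
and the yes- and no-instances differ by at least $(b-a)/(4w)$. \qed

\end{document}
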